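# The Smallest Self-Sets That Leave No r-Contiguous Detector

Claude

*Autonomous unpublished manuscript*

**Abstract**

A negative selection algorithm keeps only those detectors that match no string of its training set $S\subseteq\Sigma^\ell$. If no detector is left, every input is classified as normal. We ask how small $S$ can be when this happens. Let $\sigma=|\Sigma|$ and $m=\min(r,\ell-r)$. For $r$-chunk detectors the answer is $\sigma^r$. For $r$-contiguous detectors, standard arguments place it between $\Omega(\sigma^r/m)$ and $\sigma^r$. We show that both bounds are off by a power of $m$: The answer is $\sigma^r/m^{\alpha+o(1)}$ for a single constant $\alpha$, which depends on neither the alphabet nor the string length, and which satisfies $1/2\le\alpha<1$. The inequality $\alpha\ge 1/2$ comes from an explicit self-set, and the inequality $\alpha<1$ from a martingale argument. The exact value of $\alpha$ remains open.

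*Key words:* negative selection, r-contiguous detectors, covering codes, dyadic rectangles, martingales

## 1. Introduction

An immune system pays for tolerance with receptors, since every receptor that reacts to a harmless protein has to be discarded. The *negative selection algorithms* of Forrest et al. [1] inherit this cost. They receive a *self-set* $S\subseteq\Sigma^\ell$ of normal strings, discard all *detectors* that match a member of $S$, and report an input as anomalous if one of the remaining detectors matches it. As $S$ grows, the repertoire shrinks, until the classifier can report nothing at all. We call a self-set *blocking* if it leaves no detector.

Elberfeld and Textor [2] analyzed the two standard detector types. An *$r$-chunk detector* is a string of length $r$ tied to one position. An *$r$-contiguous detector* is a string of length $\ell$, which matches another string if the two agree in $r$ consecutive positions. Their training algorithms differ in one essential step. In the contiguous case, an $r$-gram may be absent from $S$ and still be useless, because it cannot be completed to a detector. Such $r$-grams are trimmed away.

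How much damage can this trimming do? To eliminate all chunk detectors, $S$ must contain every $r$-gram at every position. This takes $\sigma^r$ strings, where $\sigma=|\Sigma|$, and the strings of period $r$ suffice. A self-set that eliminates all contiguous detectors might be much smaller. We therefore ask: *How few self strings suffice to leave no $r$-contiguous detector?*

### 1.1. Contribution of This Paper

Let $m=\min(r,\ell-r)$. We prove that there is an absolute constant $\alpha$ such that the smallest blocking self-set has size

$$\frac{\sigma^r}{m^{\alpha+o(1)}},\qquad\text{and that}\qquad \frac12\le\alpha<1 .$$

The term $o(1)$ tends to zero as $m\to\infty$, uniformly in $\sigma$, $\ell$ and $r$. The result has three parts.

1. An explicit set of at most $\sigma^r\sqrt{6/(m+1)}$ strings is blocking. Thus a self-set can leave almost all chunk detectors intact and still destroy every contiguous detector.
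2. Blocking sets can be substituted into each other, even across alphabets, at the loss of a constant factor. This yields the common exponent $\alpha$.
3. No blocking set comes within a factor $m^{o(1)}$ of $\sigma^r/m$. This is the main technical part. The obstacle is that the $r$-grams supplied by one self string overlap, so they cannot all be used efficiently.

Table 1 summarizes the bounds. We do not determine $\alpha$, and the gap between $\alpha$ and $1$ that our proof guarantees is very small.

| Detector type and method | lower bound | upper bound |
|---|---|---|
| $r$-chunk | $\sigma^r$ | $\sigma^r$ |
| $r$-contiguous, affine self-sets (Proposition 3.2) | $\sigma^r$ | $\sigma^r$ |
| $r$-contiguous, standard arguments | $\Omega(\sigma^r/m)$ | $\sigma^r$ |
| $r$-contiguous, present paper | $\Omega(\sigma^r/m^{1-c})$ | $O(\sigma^r/\sqrt m)$ |

Table 1: The size of the smallest self-set that leaves no detector. Here $c>0$ is an absolute constant.

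### 1.2. Related Work on the Existence of Detectors

D'haeseleer et al. [3] studied *holes*, the nonself strings that no surviving detector matches. Stibor [4, 5] expressed the existence of an $r$-contiguous detector as a satisfiability problem and investigated the phase transition at which detectors disappear as $|S|$ grows. Elberfeld and Textor [2] showed that existence can be decided in polynomial time. These works concern typical or given self-sets, and we know of no earlier study of the extremal question. The standard lower bound in Table 1 combines a union bound, which gives $\sigma^r/(\ell-r+1)$, with the Lovász local lemma [6], which gives $\sigma^r/(e(2r-1))$.

A blocking set is a kind of covering code. If matches may wrap around the end of the string, one obtains the burst-covering codes recently introduced by Sac Himelfarb and Schwartz [7], who prove counting bounds and analyze linear and cyclic codes. Our upper bounds carry over to their setting. Our lower bound is proved only for matches that do not wrap around. For $\sigma=2$ and $\ell=2r$, the problem can also be phrased in terms of dyadic rectangles of equal area. Angel et al. [8] showed that a cover of the square by such rectangles need not contain a tiling, and studied both properties for random families. Corollary 5.5 measures how far from a tiling a cover can be.

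Two of our arguments adapt known ideas. The construction in Section 3 rests on the intermediate value argument behind Knuth's balanced codes [9]. The second moment estimate in Lemma 5.3 is a subadditive variant of the dyadic estimate in Lê's stochastic sewing lemma [10].

### 1.3. Organization of This Paper

Section 2 fixes the notation and reduces the problem to strings of length $2r$. Section 3 presents the explicit blocking set. In Section 4 we prove that the exponent exists, and in Section 5 that it is smaller than one.

## 2. Preliminaries

### 2.1. Strings, Windows and Chunks

We identify $\Sigma$ with $\{0,\dots,\sigma-1\}$, where $\sigma\ge2$, and add strings symbol by symbol modulo $\sigma$. We write $x[i\ldots j]$ for the substring of $x$ from position $i$ to position $j$, and $S[i\ldots j]=\{z[i\ldots j]\mid z\in S\}$. The *density* of $A\subseteq\Sigma^r$ is $|A|/\sigma^r$, and $AB=\{uv\mid u\in A,\ v\in B\}$.

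Fix $1\le r\le\ell$. For $0\le t\le \ell-r$, *window $t$* of $x\in\Sigma^\ell$ is $x[t+1\ldots t+r]$. Two strings *match at window $t$* if they agree there, and they *match* if they match at some window. A set matches $x$ if one of its members does. A *chunk* is a pair $(y,t)$ with $y\in\Sigma^r$. Its *cylinder* is the set of all strings whose window $t$ equals $y$.

**Fact 2.1.** *For every family of chunks, the least number of strings needed to meet all their cylinders equals the largest number of pairwise disjoint cylinders among them.*

*Proof.* Write $(y,t)<(y',t')$ if $t<t'$ and the two chunks agree on their common positions. This relation is transitive, because a position common to two windows belongs to every window between them. A set of chunks is a chain exactly if their cylinders have a common member, and an antichain exactly if their cylinders are pairwise disjoint. By Dilworth's theorem [11], the least number of chains covering a finite partial order equals the size of its largest antichain. □

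### 2.2. Detectors and Blocking Self-Sets

**Definition 2.2 (blocking self-set).** As in [2], $\mathrm{CONT}(S,r)$ is the set of strings in $\Sigma^\ell$ that $S$ does not match. The set $S$ is *blocking* if $\mathrm{CONT}(S,r)=\emptyset$. We denote the least size of a blocking set by $\mathrm{bl}_\sigma(\ell,r)$, and put

$$\delta_\sigma(\ell,r)=\mathrm{bl}_\sigma(\ell,r)/\sigma^r,\qquad \delta_\sigma(m)=\delta_\sigma(2m,m).$$

One string matches at most a fraction $(\ell-r+1)\sigma^{-r}$ of $\Sigma^\ell$, and a set that contains every $r$-gram at window $0$ is blocking. Hence $1/(m+1)\le\delta_\sigma(m)\le1$. The next lemma shows that it suffices to study $\delta_\sigma(m)$.

**Lemma 2.3.** *The function $\delta_\sigma(m)$ is nonincreasing in $m$. If $r<\ell\le 2r$, then $\delta_\sigma(\ell,r)=\delta_\sigma(\ell-r)$. If $\ell>2r$ and $k=\lceil\log_2(4r+4)\rceil$, then*

$$\delta_\sigma(r)/(2k^2)\le\delta_\sigma(\ell,r)\le\delta_\sigma(r).$$

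*Proof.* Padding the strings of a blocking set shows $\delta_\sigma(\ell+1,r)\le\delta_\sigma(\ell,r)$. Next, consider Lempel's difference map $D\colon\Sigma^{\ell+1}\to\Sigma^\ell$, given by $D(x)[i]=x[i+1]-x[i]$ [12]. Every $z\in\Sigma^\ell$ has $\sigma$ preimages. If $D(x)$ agrees with $z$ in $r$ consecutive positions, then $x$ agrees with one of these preimages in $r+1$ consecutive positions. Hence $\delta_\sigma(\ell+1,r+1)\le\delta_\sigma(\ell,r)$. These two inequalities give the monotonicity and both upper bounds on $\delta_\sigma(\ell,r)$.

*Short strings:* Let $m=\ell-r\le r$, and let $S$ be blocking. The positions $m+1,\dots,r$ belong to every window, and some filling of them occurs in at most $|S|/\sigma^{r-m}$ members of $S$. Deleting these positions from those members gives a blocking set for the parameters $(2m,m)$. Thus $\delta_\sigma(m)\le\delta_\sigma(\ell,r)$.

*Long strings:* By padding, we may assume that $r$ divides $\ell$. Let $S$ be a smallest blocking set. We may also assume $|S|\le\sigma^r/2$, since otherwise the claim is trivial. Let $R_j$ consist of the length-$r$ suffixes of the strings of length $jr$ that $S[1\ldots jr]$ does not match. Then $R_1$ has density at least $1/2$, and $R_{\ell/r}$ is empty. So for some $j$, both $A=R_j$ and $B=\Sigma^r\setminus R_{j+1}$ have density at least $1/2$. The set $S'=S[(j-1)r+1\ldots(j+1)r]$ matches every $uv\in AB$, for otherwise $v$ would belong to $R_{j+1}$.

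A random choice shows that some $k$ translates of $A$ cover all but a fraction $2^{-k}$ of $\Sigma^r$, and likewise for $B$. Take the $k^2$ corresponding translates of $S'$, and add one string for each uncovered first half and each uncovered second half. The result is blocking for $(2r,r)$, so $\delta_\sigma(r)\le k^2\delta_\sigma(\ell,r)+2^{1-k}$. Finally, $2^{1-k}\le 1/(2r+2)\le\delta_\sigma(r)/2$. □

### 2.3. Martingales

All probability spaces in this paper are finite. We use the following standard entropy estimate.

**Fact 2.4.** *If $Y_0,\dots,Y_k$ is a martingale with values in $[0,1]$ and mean $y>0$, then*

$$\sum_{l=1}^k\mathbb E|Y_l-Y_{l-1}|\le y\sqrt{2k\ln(1/y)}.$$

*Proof.* Each $Y_l/y$ is a probability density, and $H_l=\mathbb E[(Y_l/y)\ln(Y_l/y)]$ lies in $[0,\ln(1/y)]$. By the martingale property, the relative entropy of $Y_l/y$ with respect to $Y_{l-1}/y$ is $H_l-H_{l-1}$. Pinsker's inequality therefore gives $\mathbb E|Y_l-Y_{l-1}|\le y\sqrt{2(H_l-H_{l-1})}$. Now sum over $l$ and apply the Cauchy–Schwarz inequality. □

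## 3. Blocking Self-Sets from Balanced Strings

The construction in this section combines two observations. A sliding window whose weight changes sign must pass through weight almost zero. On the other hand, a periodic self string can stay at that weight in all of its windows.

**Theorem 3.1.** *Let $\ell>r$ and $m=\min(r,\ell-r)$. Then $\mathrm{bl}_\sigma(\ell,r)\le\sigma^r\sqrt{6/(m+1)}$.*

*Proof.* By Lemma 2.3 we may assume $r=m$ and $\ell=2m$. For a symbol $a$, let $\bar a=\sigma-1-a$, and let $\omega(a)\in\{-1,0,1\}$ be the sign of the integer $a-\bar a$. Extend the bar to strings symbol by symbol, and the weight $\omega$ by summation. Then $\omega(\bar w)=-\omega(w)$. Call $w\in\Sigma^m$ *balanced* if $\omega(w)\in\{0,1\}$, and let

$$S=\{\,ww,\ w\bar w\mid w\text{ is balanced}\,\}.$$

Consider any $u,v\in\Sigma^m$. Suppose first that $\omega(u)\omega(v)\le0$. The window weights of $uv$ lead from $\omega(u)$ to $\omega(v)$ in steps of size at most $2$, so some window $t$ is balanced. Then $w=v[1\ldots t]\,u[t+1\ldots m]$ is balanced, and $ww$ matches $uv$ at window $t$. If $\omega(u)\omega(v)>0$, the first case shows that some $ww\in S$ matches $u\bar v$. Then $w\bar w$ matches $uv$. Thus $S$ is blocking.

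To bound $|S|$, let $k$ be the number of symbols of nonzero weight in a uniformly random $w$. This number is binomially distributed with success probability at least $2/3$, so $\mathbb E[1/(k+1)]\le 3/(2m+2)$. Given $k$, the string is balanced with probability $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le(k+1)^{-1/2}$. Jensen's inequality now gives $|S|\le2\sigma^m\sqrt{3/(2m+2)}$. □

For example, the twelve strings $ww$ and $w\bar w$ with $w\in\{0011,0101,0110,1001,1010,1100\}$ leave no $4$-contiguous detector in $\{0,1\}^8$. No such saving is possible with linear codes.

**Proposition 3.2.** *If the alphabet is a finite field and $S$ is a blocking affine subspace, then $|S|\ge\sigma^r$.*

*Proof.* After a translation, $S$ is a linear subspace. Call an interval of positions *dependent* if some nonzero linear form supported in it vanishes on $S$. If $|S|<\sigma^r$, then every window is dependent. Choose one such form for each inclusion-minimal dependent interval. These intervals have distinct last positions, and each form involves the last position of its interval. We can therefore choose a string from left to right on which all the forms equal $1$. Every window contains a minimal dependent interval, so $S$ does not match this string. □

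## 4. A Common Exponent for All Alphabets and Lengths

In this section we show that any saving achieved for one alphabet and one length can be repeated on all scales, over every alphabet.

**Theorem 4.1.** *There is a constant $\alpha\in[1/2,1]$ such that $\mathrm{bl}_\sigma(\ell,r)=\sigma^r/m^{\alpha+o(1)}$ as $m=\min(r,\ell-r)\to\infty$, uniformly in $\sigma$, $\ell$ and $r$.*

The theorem rests on the following substitution lemma.

**Lemma 4.2.** *If $\sigma,\tau\ge2$, $k\ge1$ and $2^J\ge k\tau$, then $\delta_\sigma((3k+1)J)\le3\,\delta_\tau(k)\,\delta_\sigma(J)$.*

*Proof.* Let $S_{\rm out}$ be a smallest blocking set for $(2k,k)$ over an alphabet of size $\tau$. Let $S_{\rm in}$ be a smallest blocking set for $(2J,J)$ over $\Sigma$. Put $r=(3k+1)J$. The outer set will select a window approximately, and the inner set will select it exactly.

*Divide the strings into fields:* We write a string of length $2r$ as a sequence of blocks

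$$U_0U_1\cdots U_k\,V_0V_1\cdots V_k ,$$

which are made of *fields* of length $J$. Each of $U_1,\dots,U_k$ consists of a label, a key and a data field, in this order. Each of $V_0,\dots,V_{k-1}$ consists of a data, a key and a label field, in this order. The blocks $U_0$ and $V_k$ have only a data field.

For $0\le i\le k$, *core $i$* consists of the $k$ blocks $U_{i+1}\cdots U_kV_0\cdots V_{i-1}$. It lies directly between the data fields of $U_i$ and $V_i$. For $0\le t\le J$, the last $J-t$ symbols of the former field, the core, and the first $t$ symbols of the latter field form a window of length $r$. We call it $W(i,t)$.

Fix a map from $\Sigma^J$ onto the outer alphabet whose fibers have size at most $K=\lceil\sigma^J/\tau\rceil$. Applying it to the $2k$ label fields gives the *label string*. Window $i$ of the label string comes from the label fields of core $i$.

*Choose a random self string:* We generate $z\in\Sigma^{2r}$ as follows. Choose its label string uniformly from $S_{\rm out}$, and then each label field independently and uniformly from the appropriate fiber. Independently of this and of each other, choose all keys uniformly from $\Sigma^J$, and strings $u_0v_0,\dots,u_kv_k$ uniformly from $S_{\rm in}$, where $|u_i|=|v_i|=J$. Set

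$$\mathrm{data}(U_i)=u_i+\mathrm{key}(V_{i-1}),\qquad \mathrm{data}(V_i)=v_i+\mathrm{key}(U_{i+1}),\tag{1}$$

with the convention $\mathrm{key}(V_{-1})=\mathrm{key}(U_{k+1})=0$.

For a given $i$, the keys that appear in (1) lie inside core $i$ or are zero by convention. In contrast, the $k$ data fields inside core $i$ are masked by the $k$ keys outside it, one key each. Hence the $2k$ key and data fields of core $i$ are independent and uniform. They are also independent of the labels and of $u_iv_i$.

*Bound the matching probability:* Fix $x\in\Sigma^{2r}$. Its label string matches some $z_{\rm out}\in S_{\rm out}$ at some window $i$. Subtract from the data fields of $U_i$ and $V_i$ in $x$ the keys of $x$ named in (1), and concatenate the results. This string matches some $z_{\rm in}\in S_{\rm in}$ at some window $t$.

Now $z$ matches $x$ at $W(i,t)$ whenever its label string is $z_{\rm out}$, its core $i$ equals that of $x$, and $u_iv_i=z_{\rm in}$. This has probability at least $1/w$, where

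$$w=|S_{\rm out}|\,|S_{\rm in}|\,K^k\sigma^{2kJ}\le\delta_\tau(k)\,\delta_\sigma(J)\,\sigma^r\,(1+\tau/\sigma^J)^k\le3\,\delta_\tau(k)\,\delta_\sigma(J)\,\sigma^r .$$

*Extract a blocking set:* We have shown that the cylinders which contain $z$ with probability at least $1/w$ cover $\Sigma^{2r}$. At most $w$ of them can be pairwise disjoint. By Fact 2.1, some set of at most $w$ strings meets all of them, and this set is blocking. □

*Proof (Theorem 4.1).* Define

$$\alpha=\sup_{\tau\ge2,\ k\ge1}\frac{-\log(3\delta_\tau(k))}{\log(3k+1)}.\tag{2}$$

Theorem 3.1 gives $\alpha\ge1/2$, and $\delta_\tau(k)\ge1/(k+1)$ gives $\alpha\le1$. By definition, $\delta_\sigma(m)\ge(3m+1)^{-\alpha}/3$ for all $\sigma$ and $m$.

Conversely, let $0<\alpha'<\alpha$. Choose $\tau$ and $k$ with $3\delta_\tau(k)\le(3k+1)^{-\alpha'}$, and $J$ with $2^J\ge k\tau$. Iterating Lemma 4.2 gives $\delta_\sigma(J(3k+1)^h)\le(3k+1)^{-\alpha'h}$ for all $h\ge0$. By monotonicity,

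$$\delta_\sigma(m)\le\big(J(3k+1)/m\big)^{\alpha'}\qquad\text{for all }m\ge J\text{ and all }\sigma .$$

Hence $\delta_\sigma(m)=m^{-\alpha+o(1)}$ uniformly in $\sigma$. Lemma 2.3 extends this to all $\ell$ and $r$. □

## 5. The Exponent Is Smaller Than One

We now show that the counting bound is not attained, even up to a factor $m^{o(1)}$.

**Theorem 5.1.** *The constant from Theorem 4.1 satisfies $\alpha<1$.*

Since $\alpha$ does not depend on the alphabet, we may work with binary strings. To permit an induction, we prove a statement about all product sets.

**Lemma 5.2.** *There are constants $\beta<1$ and $C$ with the following property. If $r$ is a power of two, $A,B\subseteq\{0,1\}^r$, and $S\subseteq\{0,1\}^{2r}$ matches every string of $AB$, then*

$$\frac{|A||B|}{4^r}\le C\,r^\beta\,\frac{|S|}{2^r}.$$

The idea is to divide the windows into many consecutive groups. In a smallest counterexample, every group must eliminate nearly as many candidate detectors as the induction hypothesis allows, and almost none of this work may be wasted. We will find two groups that act almost independently, which forces waste.

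Independence is of little use if a group concentrates its effect on a rare event. The next lemma excludes this, so we prove it first.

**Lemma 5.3.** *Let $4/5\le\beta\le1$, let $L=2^h$, and let $\mathcal F_t$ be generated by the first $t$ of $L$ independent fair bits. Let $Z_0,\dots,Z_L$ be a nonnegative martingale for this filtration with $Z_0=1$. For $0\le s<t\le L$, let $X_{s,t}\ge0$ be $\mathcal F_t$-measurable. Assume that*

1. *$X_{s,u}\le X_{s,t}+X_{t,u}$ whenever $s<t<u$;*
2. *$\mathbb E[X_{s,t}\mid\mathcal F_s]\le Z_s\,((t-s)/L)^\beta$ whenever $t-s$ is a power of two;*
3. *$\mathbb EX_{0,L}\ge3/4$ and $\mathbb E|Z_L-1|\le1/8$.*

*Then $\Pr[X_{0,L}\ge1/4]\ge2^{-12}$.*

*Proof.* Let $T$ be the first $t<L$ with $Z_t>2$, and let $T=L$ if there is none. Note that $T\ge1$. With $X_{L,L}=0$, we have $X_{0,L}\le X_{0,T}+X_{T,L}$. For $0\le l\le h$, the intervals of *level $l$* are the $2^l$ equal parts of $[0,L]$.

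*Before the stopping time:* For an interval $I=[s,t]$ of level $l$, let $Y_I=X_{s,t}\mathbf 1[T\ge t]$. Since $T\ge t$ implies $Z_s\le2$, we have $\mathbb E[Y_I\mid\mathcal F_s]\le2\cdot2^{-\beta l}$. We claim that

$$\mathbb EY_I^2\le8\cdot4^{-\beta l}.$$

At level $h$, the variable $Y_I$ depends on only one bit beyond $\mathcal F_s$. It is therefore at most twice its conditional mean, and the claim follows. For $l<h$, let $I'$ and $I''$ be the left and right halves of $I$. Then $Y_I\le Y_{I'}+Y_{I''}$, and conditioning at the midpoint gives $\mathbb E[Y_{I'}Y_{I''}]\le4\cdot4^{-\beta(l+1)}$. By downward induction,

$$\mathbb EY_I^2\le24\cdot4^{-\beta(l+1)}\le8\cdot4^{-\beta l},$$

because $4^\beta\ge3$. This proves the claim.

The interval $[0,T]$ splits into at most one interval of each level. Hence $X_{0,T}\le\sum_l\max_I Y_I$, where the maximum is over the intervals of level $l$. Bounding the square of each maximum by the sum of the squares, we get

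$$\big(\mathbb EX_{0,T}^2\big)^{1/2}\le\sqrt8\sum_{l\ge0}(2/3)^{l/2}<16 .$$

*After the stopping time:* The interval $[T,L]$ splits into at most one interval of each level $l\ge1$, and $\sum_{l\ge1}2^{-\beta l}<2$. Assumption 2 and the martingale property give $\mathbb EX_{T,L}\le2\,\mathbb E[Z_T\mathbf 1[T<L]]$. If $T<L$, then $Z_T\le2(Z_T-1)$. Consequently,

$$\mathbb EX_{T,L}\le4\,\mathbb E\big[(Z_L-1)\mathbf 1[T<L]\big]\le4\,\mathbb E(Z_L-1)^+=2\,\mathbb E|Z_L-1|\le1/4 .$$

Let $P=\Pr[X_{0,L}\ge1/4]$. The two estimates and the Cauchy–Schwarz inequality yield $3/4\le\mathbb EX_{0,L}\le1/4+16\sqrt P+1/4$. Thus $P\ge2^{-12}$. □

*Proof (Lemma 5.2).* Let $n$ be a sufficiently large power of two. It is an absolute constant, and all requirements on it will be independent of $r$, $\beta$ and $C$. Put $\eta=n^{-3}$ and $C=2n$, and choose $\beta\in[4/5,1)$ with $n^{\beta-1}\ge1-\eta$.

For $r\le n$, the claim follows from the union bound. Suppose that it fails for some $r>n$, and take a counterexample $(S,A,B)$ with the least such $r$. Put $L=r/n$. We derive a contradiction in six steps.

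*Enlarge the product set:* Suppose that $A$ has density $\rho<\eta$, and let $k=\lceil\eta/\rho\rceil$. Then $\eta\le k\rho<2\eta$. The union of $k$ random translates of $A$ has expected density $1-(1-\rho)^k\ge(1-\eta)k\rho$. Replace $A$ by such a union of at least this density, and replace $S$ by the union of its $k$ corresponding translates in the first half. Then do the same for $B$, if its density is below $\eta$.

The new $S$ still matches all of $AB$. For the new sets, define $d=|A||B|/4^r$ and $\nu=CL^\beta|S|/2^r$. Then

$$d\ge\eta^2/4\qquad\text{and}\qquad d\ge(1-\eta)^2n^\beta\nu\ge(1-3\eta)\,n\nu .\tag{3}$$

*Localize the induction hypothesis:* Let $x$ be uniformly distributed on $\{0,1\}^{2r}$. We define variables $f_0,\dots,f_r\in\{0,1\}$, where $f_t$ depends only on window $t$ of $x$. Let $f_0=1$ exactly if window $0$ lies in $A$, and let $f_r=0$ exactly if window $r$ lies in $B$. For $0<t<r$, let $f_t=1$ exactly if some string of length $t+r$ starts with a member of $A$, ends with window $t$ of $x$, and is not matched by $S[1\ldots t+r]$. These variables record the existence of left-completions, as in the trimming of [2].

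If $f_{t-1}=1$ and $f_t=0$, then $S$ matches $x$ at window $t-1$ or at window $t$. Otherwise, take a string witnessing $f_{t-1}=1$ (for $t=1$, take window $0$ itself) and append $x[t+r]$. The result is unmatched. For $t<r$ it witnesses $f_t=1$, and for $t=r$ it is an unmatched string in $AB$. Both are impossible.

For $0\le s\le t\le r$, let $\mathcal F(s,t)$ be generated by $x[t+1\ldots s+r]$, the common part of windows $s$ and $t$. Define

$$N(s,t)=CL^\beta\,2^{-(t-s)}\,\big|\{z\in S\mid z[t+1\ldots s+r]=x[t+1\ldots s+r]\}\big| .$$

If $s\le s'\le t'\le t$, then $\mathcal F(s,t)\subseteq\mathcal F(s',t')$ and

$$\mathbb E[N(s',t')\mid\mathcal F(s,t)]=N(s,t).\tag{4}$$

In particular, every $N(s,t)$ has mean $N(0,r)=\nu$.

Now let $t-s<r$ be a power of two, and fix the common part. Then $f_s$ is a function of $u=x[s+1\ldots t]$, and $f_t$ is a function of $v=x[s+r+1\ldots t+r]$. So the strings $uv$ with $f_s=1$ and $f_t=0$ form a product set. For each of them, $S$ matches $x$ at one of the windows $s,\dots,t$, and all these windows contain the common part. Take the members of $S$ that have this common part, and restrict them to the positions of $u$ and $v$. They match the whole product set with parameter $t-s$. By the minimality of $r$,

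$$\mathbb E[f_s(1-f_t)\mid\mathcal F(s,t)]\le N(s,t)\,\big((t-s)/L\big)^\beta .\tag{5}$$

*Bound the waste:* We pass to multiples of $L$ and write

$$g_i=f_{iL},\qquad\mathcal G_{i,j}=\mathcal F(iL,jL),\qquad N_{i,j}=N(iL,jL).$$

For $1\le i\le n$, let $\kappa_i=g_{i-1}(1-g_i)$ indicate a drop from $1$ to $0$ at step $i$. The *waste* is

$$W=\sum_{i=1}^n\kappa_i-g_0(1-g_n)\ge0 .$$

For $i<j$ we have

$$\kappa_j(1-g_i)\le W\qquad\text{and}\qquad\kappa_i\,g_{j-1}\le W .\tag{6}$$

Indeed, this is clear if $g_0(1-g_n)=0$. If $g_0=1$ and $g_n=0$, then either left-hand side can equal $1$ only if there are at least two drops.

By (4) and (5),

$$\mathbb E[\kappa_i\mid\mathcal G_{s,t}]\le N_{s,t}\qquad\text{whenever }s<i\le t.\tag{7}$$

Since $\mathbb E[g_0(1-g_n)]=d$, inequality (3) gives

$$\sum_{i=1}^n(\nu-\mathbb E\kappa_i)+\mathbb EW=n\nu-d\le3\nu/n^2 .$$

All terms on the left are nonnegative. Hence

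$$\mathbb EW\le\frac{3\nu}{n^2},\qquad\mathbb E\big|N_{s,t}-\mathbb E[\kappa_i\mid\mathcal G_{s,t}]\big|=\nu-\mathbb E\kappa_i\le\frac{3\nu}{n^2}\quad(s<i\le t).\tag{8}$$

Moreover, $\nu\ge d/n\ge n^{-7}/4$. For $n\ge8$ it follows that $n^{-8}\le\mathbb E\kappa_i\le\nu$ for all $i$.

*Select two groups of windows:* For $1\le i\le n/2<j\le n$, abbreviate $\mathcal G=\mathcal G_{i-1,j}$ and $N=N_{i-1,j}$, and put

$$a=\mathbb E[\kappa_i\mid\mathcal G_{i,j-1}],\qquad a'=\mathbb E[\kappa_i\mid\mathcal G_{i,j}],$$

$$b=\mathbb E[\kappa_j\mid\mathcal G_{i,j-1}],\qquad b'=\mathbb E[\kappa_j\mid\mathcal G_{i-1,j-1}].$$

We collect all errors in the following sum of nonnegative terms:

$$\begin{aligned}\Delta={}&|a-a'|+|b-b'|+|N_{i,j}-N|+|N_{i-1,j-1}-N|\\&+\big(N-\mathbb E[\kappa_i\mid\mathcal G]\big)+\big(N-\mathbb E[\kappa_j\mid\mathcal G]\big)+nW .\end{aligned}$$

Let us average $\mathbb E\Delta$ over all pairs $(i,j)$.

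- For fixed $i$, the differences $a-a'$ are the increments of the martingale $\mathbb E[\kappa_i\mid\mathcal G_{i,t}]$, where $t$ decreases from $n$ to $n/2$.
- For fixed $j$, the differences $b-b'$ are the increments of $\mathbb E[\kappa_j\mid\mathcal G_{s,j-1}]$, where $s$ increases from $0$ to $n/2$.
- By (8), the third and fourth differences are increments of $\mathbb E[\kappa_j\mid\mathcal G_{s,j}]$ in $s$ and of $\mathbb E[\kappa_i\mid\mathcal G_{i-1,t}]$ in $t$, respectively, up to errors of mean absolute value at most $6\nu/n^2$.
- Again by (8), the last three terms have total mean $O(\nu/n)$.

All four martingales take values in $[0,1]$ and have means between $n^{-8}$ and $\nu$. By Fact 2.4, the average of $\mathbb E\Delta$ is at most $\gamma\nu$, where $\gamma=O(\sqrt{(\log n)/n})$ depends only on $n$.

Fix a pair with $\mathbb E\Delta\le\gamma\nu=\gamma\,\mathbb EN$. There is an atom of $\mathcal G$ on which $N>0$ and $\mathbb E[\Delta\mid\mathcal G]\le\gamma N$. **For the rest of the proof, we condition on this atom.** Then $N$ is a positive number, and

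$$\mathbb E\Delta\le\gamma N.\tag{9}$$

*Show that both groups act on a common event:* Let $o=(i-1)L$. We apply Lemma 5.3 with

$$\mathcal F_t=\mathcal F(o+t,jL),\qquad Z_t=\frac{N(o+t,jL)}N,\qquad X_{s,t}=\frac{\mathbb E[f_{o+s}(1-f_{o+t})\mid\mathcal G_{i,j}]}N .$$

This filtration reveals the $L$ bits directly to the right of the fixed part, one at a time. The variable $X_{s,t}$ is $\mathcal F_t$-measurable, because $f_{o+s}$ and $f_{o+t}$ do not depend on positions beyond $o+t+r$. Assumption 1 holds because a drop across an interval implies a drop across one of its two parts. Assumption 2 follows from (4) and (5), since $\mathcal F_s\subseteq\mathcal F(o+s,o+t)$. Finally, $X_{0,L}=a'/N$ and $Z_L=N_{i,j}/N$, so assumption 3 follows from (9) once $\gamma\le1/8$. Hence $\Pr[a'\ge N/4]\ge2^{-12}$.

The mirror image of this argument uses

$$\mathcal F_t=\mathcal F(o,jL-t),\qquad Z_t=\frac{N(o,jL-t)}N,\qquad X_{s,t}=\frac{\mathbb E[f_{jL-t}(1-f_{jL-s})\mid\mathcal G_{i-1,j-1}]}N ,$$

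and gives $\Pr[b'\ge N/4]\ge2^{-12}$. Now $a'$ depends only on bits to the right of the fixed part, and $b'$ only on bits to its left. They are therefore independent, and

$$\Pr[a'\ge N/4\text{ and }b'\ge N/4]\ge2^{-24}.\tag{10}$$

*Derive the contradiction:* Put

$$p=\mathbb E[g_i\mid\mathcal G_{i,j-1}],\qquad q=\mathbb E[1-g_{j-1}\mid\mathcal G_{i,j-1}].$$

Given $\mathcal G_{i,j-1}$, the pairs $(g_{i-1},g_i)$ and $(g_{j-1},g_j)$ are independent, because their remaining bits lie on opposite sides of the common part. Thus (6) and (9) imply

$$\mathbb E[b(1-p)+a(1-q)]=\mathbb E[\kappa_j(1-g_i)+\kappa_i\,g_{j-1}]\le2\,\mathbb EW\le2\gamma N/n .$$

By Markov's inequality, $b(1-p)+a(1-q)$ exceeds $\sqrt\gamma\,N/n$ with probability at most $2\sqrt\gamma$. Likewise, by (9), $|a-a'|+|b-b'|$ exceeds $N/8$ with probability at most $8\gamma$. Remove these two events from the event in (10). For large $n$, what remains has probability at least $2^{-25}$, and on it

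$$a\ge N/8,\qquad b\ge N/8,\qquad(1-p)+(1-q)\le8\sqrt\gamma/n .$$

This has two consequences. First, $\kappa_i\le1-g_i$ implies $a\le1-p$, and therefore $nN\le64\sqrt\gamma$. Second, $pq\ge1/2$ on this event. Using conditional independence once more, and then (7), we obtain

$$2^{-26}\le\mathbb E[pq]=\mathbb E[g_i(1-g_{j-1})]\le\sum_{i<l<j}\mathbb E\kappa_l\le nN\le64\sqrt\gamma .$$

Since $\gamma\to0$ as $n\to\infty$, this is false for sufficiently large $n$. □

*Proof (Theorem 5.1).* Apply Lemma 5.2 with $A=B=\{0,1\}^r$. It gives $\delta_2(r)\ge r^{-\beta}/C$ for every power of two $r$. By Theorem 4.1, $\alpha\le\beta<1$. □

For negative selection, the result guarantees a detector on the basis of the size of the self-set alone, however long the strings are. The following statement is immediate from Theorems 4.1 and 5.1 for $\ell\ge2r$, and follows for smaller $\ell$ by padding.

**Corollary 5.4.** *There are constants $c>0$ and $r_0$ such that, for every alphabet and all $\ell\ge r\ge r_0$, every $S\subseteq\Sigma^\ell$ with $|S|\le\sigma^r/r^{1-c}$ satisfies $\mathrm{CONT}(S,r)\ne\emptyset$.*

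The constant $\alpha$ also has a geometric meaning. A *dyadic rectangle* is a product of two intervals of the form $[k2^{-l},(k+1)2^{-l})\subseteq[0,1)$.

**Corollary 5.5.** *Every cover of $[0,1)^2$ by dyadic rectangles of area $2^{-r}$ contains pairwise disjoint rectangles of total area at least $\delta_2(r)=r^{-\alpha+o(1)}$. For some cover, no larger area is possible.*

*Proof.* Identify $x\in\{0,1\}^{2r}$ with the square of side $2^{-r}$ whose points have leading binary digits $x[r],\dots,x[1]$ in the first coordinate and $x[r+1],\dots,x[2r]$ in the second. The cylinders of chunks then become exactly the dyadic rectangles of area $2^{-r}$. A set of strings that meets all members of a cover is blocking, so Fact 2.1 yields at least $\mathrm{bl}_2(2r,r)$ disjoint members. Conversely, the cylinders met by a smallest blocking set form a cover in which at most that many members are pairwise disjoint. □

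## 6. Conclusions

The smallest self-set that eliminates all $r$-contiguous detectors has size $\sigma^r/m^{\alpha+o(1)}$, where $m=\min(r,\ell-r)$ and $1/2\le\alpha<1$. Contiguous detectors are thus more fragile than chunk detectors by a power of $m$, and more robust than the counting bound suggests by another power of $m$.

It remains open whether $\alpha=1/2$, that is, whether the balanced strings of Section 3 are essentially optimal. By (2), one finite example would settle this in the negative: It suffices to find a single alphabet size $\tau$ and a single $k$ with $\delta_\tau(k)<1/(3\sqrt{3k+1})$.
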